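# Dreaming neural networks: a short proof of convergence and the exact range of sleep rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unlearning&consolidating rule of Fachechi, Agliari and Barra drives the Hebbian kernel of a Hopfield network toward the projector on the stored patterns. We prove its convergence in a few lines, using only the diagonalization of the pattern correlation matrix $C$, the maximum of a parabola and a telescoping product. The argument gives a necessary and sufficient condition: the rule converges exactly when the kernel is positive definite after two sleeping sessions. It also improves the error after $k$ sessions from $O(\log k/k)$ to the optimal $O(1/k)$.

The original threshold $\epsilon_c=1/(\|C\|-1)$ for the sleep rate $\epsilon$ is recovered for all linearly independent patterns when $\epsilon<3+2\sqrt3$. For random patterns at any load $\alpha\in(0,1)$ it is recovered, with high probability, for all $\epsilon$. Some restriction is unavoidable: we exhibit three Boolean patterns for which the rule diverges below $\epsilon_c$.

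## 1 Introduction: the starting points

A Hopfield network [1] stores $P$ patterns $\xi^\mu\in\{-1,+1\}^N$ in the couplings among its $N$ neurons. Let $\xi$ be the $P\times N$ matrix whose rows are the patterns, which we take to be linearly independent. The *correlation matrix*

$$C=\frac1N\,\xi\xi^{T}$$

is then positive definite, and $\|C\|\ge1$ because its diagonal entries equal one. Throughout, $\|\cdot\|$ is the operator norm.

Hebb's prescription $J=N^{-1}\xi^T\xi$ ignores the correlations, so the memories interfere with one another. The projector $J^p=N^{-1}\xi^TC^{-1}\xi$, studied by Personnaz, Guyon and Dreyfus [2] and by Kanter and Sompolinsky [3], removes the interference at the price of a matrix inversion.

*Unlearning*, proposed by Hopfield, Feinstein and Palmer [4] in analogy with sleep, improves the Hebbian couplings off-line. Plakhov and Semenov [5] found an unlearning rule whose rescaled iterates tend to $J^p$. Fachechi, Agliari and Barra [6] added a consolidation term, which makes the rescaling unnecessary. Their convergence theorem [6, Appendix B, Theorem 1 with Corollary 1] asserts that the projector is reached when the sleep rate, or *unlearning strength*, satisfies

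$$\epsilon<\epsilon_c=\frac1{\|C\|-1},\tag{1.1}$$

and that this bound is sharp. Here $\epsilon_c=\infty$ if $\|C\|=1$, and all references to [6] are to its arXiv version.

Their proof is modelled on [5]. It obtains invertibility of the iterates from the series of the matrix logarithm, and positivity from a Neumann series. It then unrolls the recursion for the inverses, derives a uniform norm bound, and estimates a double-sum remainder through harmonic numbers. We know of no later proof for the discrete rule. The rigorous analysis in [7] concerns the thermodynamics and refers to [6] for convergence, while the spectral analysis of Agliari, Fachechi and Luongo [8] concerns continuous sleeping time.

Two of our ingredients are borrowed. The rule is a damped form of Schulz's iteration for the inverse matrix [9], and following such iterations one eigenvalue at a time is classical [10, 11]; for continuous dreaming this is done in [8, Lemma 1]. The idea of looking at the inverses of the iterates is already in [6]. What we add is that, from the second session on, the iterates obey an upper bound with no hypothesis at all, and that under this bound the error of the inverse telescopes. No series and no remainder are left to estimate.

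Section 2 states the theorem, and Appendix A contains its entire proof. Section 3 compares it with (1.1), with the supporting calculations in Appendix B.

## 2 *Unlearning&Consolidating*: Focusing on Convergence

### 2.1 The continuous algorithm

Write the couplings as $J=N^{-1}\xi^TG\xi$, so that the kernel $G=\mathbb I$ gives Hebb's rule and $G=C^{-1}$ gives the projector. After a sleeping time $t$, the kernel of [6] is $G_t=(1+t)(\mathbb I+tC)^{-1}$. Its convergence is expressed by a conservation law:

$$(1+t)\,\big(G_t^{-1}-C\big)=\mathbb I-C.\tag{2.1}$$

This tells us which quantity to follow in discrete time. There it is no longer conserved, but after two sessions its norm cannot increase.

### 2.2 The discrete algorithm

**Definition 1** ([6]). For a sleep rate $\epsilon>0$, the kernel after $k$ sessions is given by $G(0)=\mathbb I$ and

$$G(k+1)=\Big(1+\frac{\epsilon}{1+\epsilon k}\Big)G(k)-\frac{\epsilon}{1+\epsilon k}\,G(k)\,C\,G(k).\tag{2.2}$$

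With the abbreviation $r=1+1/\epsilon$, condition (1.1) reads $\|C\|<r$. We can now state the following

**Theorem 1 (Convergence).** *For every $\epsilon>0$ the following are equivalent:*

* *(a) $G(k)\to C^{-1}$ in operator norm;*
* *(b) $G(2)$ is positive definite;*
* *(c) $\epsilon<\epsilon_c$, and $\lambda^2-r\lambda+r^2>1$ for every eigenvalue $\lambda$ of $C$.*

*When they hold, $\|G(k)-C^{-1}\|=O(1/k)$, and for all $k\ge2$*

$$\|G(k)^{-1}-C\|\le\frac{1+2\epsilon}{1+k\epsilon}\,\|G(2)^{-1}-C\|.\tag{2.3}$$

The couplings $J(k)=N^{-1}\xi^TG(k)\xi$ then tend to the projector at the same rate, since $\|J(k)-J^p\|\le\|C\|\,\|G(k)-C^{-1}\|$.

**Remark 1.** The hypothesis on which the proof in [6] operates is $\|CG(k)\|<k+r$ for *all* $k$, which makes its series converge. By (A.1) below, the cases $k=0,1$ alone imply (b). Thus Theorem 1 contains that statement. Being an equivalence, it covers every pair $(C,\epsilon)$ for which the conclusion is true.

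## 3 *Unlearning&Consolidating*: Focusing on the Sleep Rate

### 3.1 Recovering the critical strength

The second requirement in (c) is redundant in most situations. Let $\lambda_{\min}$ be the least eigenvalue of $C$.

**Corollary 1.** *The condition $\epsilon<\epsilon_c$ is always necessary for $G(k)\to C^{-1}$. It is also sufficient under any one of the assumptions*

$$\text{(i) }\ \epsilon<3+2\sqrt3,\qquad \text{(ii) }\ \|C\|\ge\tfrac2{\sqrt3},\qquad \text{(iii) }\ \epsilon(1-\lambda_{\min})<1,\qquad \text{(iv) }\ \lambda_{\min}+\|C\|\ge2 .$$

Case (i) includes the value $\epsilon=0.5$ used in the simulations of [6]. The random patterns of that model are covered by the next

**Corollary 2.** *Let the pattern entries be independent uniform signs, and let $N\to\infty$ with $P/N\to\alpha$. Each of the following statements holds with probability tending to one.*

* *If $0<\alpha<1$, then $C$ is invertible and, simultaneously for all $\epsilon>0$, $G(k)\to C^{-1}$ if and only if $\epsilon<\epsilon_c$.*
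* *If $\alpha=1$, the same equivalence holds provided $C$ is invertible.*
* *If $\alpha=0$ and $\epsilon$ is fixed, then $C$ is invertible, $\epsilon<\epsilon_c$, and $G(k)\to C^{-1}$.*

### 3.2 Divergence below the critical strength

For arbitrary patterns and arbitrary $\epsilon$, condition (1.1) alone does not imply convergence. Read in that generality, the statement in [6] is false, and (c) is its exact correction.

**Proposition 1.** *Let $N=11$, $P=3$ and*

$$\begin{aligned}
\xi^1&=(+,+,\;-,-,-,\;+,+,+,\;+,+,+),\\
\xi^2&=(+,+,\;+,+,+,\;-,-,-,\;+,+,+),\\
\xi^3&=(+,+,\;+,+,+,\;+,+,+,\;-,-,-).
\end{aligned}$$

*Then $\epsilon_c=11$, but $\|G(k)\|\to\infty$ for $\epsilon=10$.*

The cause is an excess of consolidation. The first session amplifies the *smallest* eigenvalue so much that the second session makes it negative. A condition on $\|C\|$ such as (1.1) does not detect this.

## 4 Conclusions

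The outcome of the dreaming rule is decided in its first two sessions. From then on no eigenvalue of the kernel can change sign, and the positive ones approach their targets at the same $1/k$ rate as in continuous time. The threshold $1/(\|C\|-1)$ is the condition for keeping the kernel positive through the first session. The second session imposes a further condition, which matters only for nearly orthogonal patterns ($\|C\|<2/\sqrt3$) treated with a large sleep rate ($\epsilon\ge3+2\sqrt3$).

## Appendix A. Convergence of the discrete algorithm: the short proof

Put $n_k=k+1/\epsilon$. The step size in (2.2) is then $1/n_k$, and $n_{k+1}=n_k+1$.

Every $G(k)$ is a polynomial in $C$, so it is diagonal in an orthonormal eigenbasis of $C$. Fix a vector of this basis, with eigenvalue $\lambda>0$, and write $x_k/\lambda$ for the corresponding eigenvalue of $G(k)$. Then (2.2) becomes

$$x_0=\lambda,\qquad x_{k+1}=x_k+\frac{x_k(1-x_k)}{n_k}=\frac{x_k\,(n_{k+1}-x_k)}{n_k}.\tag{A.1}$$

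Since $\|G(k)-C^{-1}\|=\max_\lambda|x_k-1|/\lambda$, we have to decide whether $x_k\to1$ for each of the finitely many $\lambda$.

**Lemma 1.** *For every $k\ge2$ we have $x_k\le n_k/2$, and $x_k$ has the same sign as $x_2$.*

*Proof.* For all real $x$ we have $x(n_k-x)\le n_k^2/4$. For $k\ge2$ we also have $n_{k-1}\ge1$, hence $n_k\le2n_{k-1}$. By (A.1),

$$x_k\le\frac{n_k^2}{4n_{k-1}}\le\frac{n_k}2 .$$

The factor $n_{k+1}-x_k$ in (A.1) is therefore positive, and the sign is preserved. ∎

*Proof of Theorem 1.*

**(a) ⇒ (b).** If $x_k\to1$, then $x_2>0$ by Lemma 1.

**(b) ⇒ (a).** If $x_2>0$, Lemma 1 gives $0<x_k<n_k$ for all $k\ge2$. From (A.1) we get $1-x_{k+1}=(1-x_k)(n_k-x_k)/n_k$. Dividing this by (A.1),

$$\frac1{x_{k+1}}-1=\frac{n_k-x_k}{n_{k+1}-x_k}\Big(\frac1{x_k}-1\Big),\qquad\text{where}\quad 0<\frac{n_k-x_k}{n_{k+1}-x_k}<\frac{n_k}{n_{k+1}}.\tag{A.2}$$

The product of the ratios $n_k/n_{k+1}$ telescopes, so

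$$\Big|\frac1{x_k}-1\Big|\le\frac{n_2}{n_k}\,\Big|\frac1{x_2}-1\Big|\qquad(k\ge2).\tag{A.3}$$

Hence $x_k=1+O(1/k)$, which is (a) with the stated rate. Multiplying (A.3) by $\lambda$ and maximizing over $\lambda$ gives (2.3).

**(b) ⇔ (c).** Since $n_0=1/\epsilon$, $n_1=r$ and $n_2=\epsilon(r^2-1)$, two steps of (A.1) give

$$x_1=\epsilon\lambda(r-\lambda),\qquad x_2=\frac{\epsilon^2\lambda}{r}\,(r-\lambda)\,(\lambda^2-r\lambda+r^2-1).$$

If $\lambda\ge r$, the last factor is at least $r^2-1>0$, so $x_2\le0$. If $\lambda<r$, then $x_2$ has the sign of the last factor. ∎

**Remark 2.** The order $1/k$ is exact unless $G(2)=C^{-1}$. Indeed, under (b), equation (A.2) shows that for $k\ge2$ each session multiplies $n_k(1/x_k-1)$ by the positive number

$$1-\frac{x_k}{n_k(n_{k+1}-x_k)}=1-O(k^{-2}).$$

The infinite product of these numbers is positive, so $n_k(1/x_k-1)$ has a nonzero limit whenever $x_2\ne1$.

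## Appendix B. Calculations for the critical strength

*Proof of Corollary 1.* Necessity is part of Theorem 1. For sufficiency, assume $r>\|C\|$ and complete the square in two ways:

$$\lambda^2-r\lambda+r^2=\tfrac34r^2+\big(\lambda-\tfrac r2\big)^2=\tfrac14(r+\lambda)^2+\tfrac34(r-\lambda)^2 .$$

Since $1+1/(3+2\sqrt3)=2/\sqrt3$, each of (i) and (ii) gives $r>2/\sqrt3$. Each of (iii) and (iv) gives $r+\lambda>2$ for every eigenvalue $\lambda$. In all cases the expression exceeds one, and (c) holds. ∎

*Proof of Corollary 2.* We use the theorem of Bai and Yin [12], which is needed only here. Let $X$ be the $P\times N$ corner of an infinite array of i.i.d. variables with mean zero, variance one and finite fourth moment, and let $P/N\to\alpha\in(0,1)$. Then the least and greatest eigenvalues of $N^{-1}XX^T$ tend almost surely to $(1-\sqrt\alpha)^2$ and $(1+\sqrt\alpha)^2$.

For $0<\alpha<1$, it follows that $\lambda_{\min}$ has a positive limit and that $\lambda_{\min}+\|C\|\to2+2\alpha>2$. So (iv) applies.

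For the endpoints, recall that the spectrum of a principal submatrix of a symmetric matrix lies between the extreme eigenvalues of the whole matrix. If $\alpha=1$, keeping only half of the patterns shows that $\liminf\|C\|\ge(1+1/\sqrt2)^2>2/\sqrt3$, so (ii) applies. If $\alpha=0$, adding independent patterns up to an arbitrarily small positive load shows that $\|C-\mathbb I\|\to0$. Eventually $\|C-\mathbb I\|<\min(1,1/\epsilon)$, which gives invertibility, $\epsilon<\epsilon_c$ and (iii). ∎

*Proof of Proposition 1.* Any two of the patterns agree at five sites and differ at six, so the off-diagonal entries of $C$ equal $-1/11$. Its eigenvalues are $12/11$, $12/11$ and $9/11$, whence $\epsilon_c=11$. For $\epsilon=10$ and $\lambda=9/11$,

$$x_1=\frac{279}{121}>\frac{21}{10}=n_2,$$

so $x_2<0$ by (A.1). For $k\ge2$ we then have $x_k<0$ and $|x_{k+1}|\ge|x_k|\,n_{k+1}/n_k$. Therefore $|x_k|\ge|x_2|\,n_k/n_2\to\infty$. ∎

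**Remark 3.** The step of [6] that fails on this example is in the proof of its Corollary 1, where the denominator of the bound on $p_k\|T(k)\|$ (in the notation used there) is said to increase with $k$. Here that denominator equals $11$ at $k=0$ and $5061/1331<4$ at $k=1$.
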